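# Optimal Constant Step Matrices for Simultaneous Rayleigh-Quotient Minimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The simultaneous gradient method for the $p$ smallest eigenvalues of a real symmetric matrix updates a block of Ritz vectors by $Y-G(Y)S$, where $S$ is a $p\times p$ step matrix. We ask how fast it can converge when $S$ is constant but otherwise arbitrary. The wanted eigenvalues are assumed simple, $S$ may depend on them and on the interval containing the others, and speed is measured by the worst local convergence factor over that interval. For every such spectrum, a finite piecewise linear problem determines the best effective condition number to within a factor depending only on $p$. We evaluate it in closed form for $p\le4$, and for every $p$ when $m$ columns have condition numbers of order $K_s$ and the others of order $K_f\le K_s$. In the latter case its order is $\max\{K_s^{1/2},K_f^{1-\theta}K_s^{\theta}\}$, where $\theta$ is the fraction $m/p$ rounded up into the set $\{\frac14,\frac13,\frac38,\frac25,\dots,\frac12,1\}$. Triangular step matrices give only $K_s$.

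## I. INTRODUCTION

The subject of this paper is the speed of gradient-type methods for computing the $p$ smallest eigenvalues of

$$Ax=\lambda x, \tag{1}$$

where $A$ is real and symmetric. Longsine and McCormick [1] described a family of such methods, called SIRQIT. Each step replaces a block $Y$ of Ritz vectors by $Y-G(Y)S$, where $G(Y)$ contains the gradients of the Rayleigh quotient, and then performs a Ritz projection. The matrix $S$ comes from a class of "permissible step matrices," which may be diagonal, triangular, or full. They observed that their triangular and full versions behave alike asymptotically. Both versions, however, choose $S$ to make the current step as good as possible. We ask what the full class can achieve when one matrix $S$ is chosen for the whole iteration.

Column $j$ has the condition number

$$\kappa_j=\frac{\lambda_n-\lambda_j}{\lambda_{p+1}-\lambda_j}. \tag{2}$$

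For (1), the bound in [1, Theorem 2] corresponds to a convergence factor $(\kappa_p-1)/(\kappa_p+1)$ for the last vector. This factor cannot be improved for steepest descent [2], and later estimates for block steepest descent [3, 4] are also governed by the gap $\lambda_{p+1}-\lambda_p$. The usual ways of replacing $\kappa_p$ by $\kappa_p^{1/2}$ use varying steps or a second block of vectors [2, 5–7].

A full step matrix lets fast columns share their speed with slow ones. A determinant argument, like Kahan's for overrelaxation, shows that the result is at best the geometric mean of the $\kappa_j$. We find that the sharing obeys a further, discrete law. Assume that $\lambda_1,\dots,\lambda_p$ are simple, and measure local convergence in the worst case over $[\lambda_{p+1},\lambda_n]$. Up to factors depending only on $p$, the best effective condition number $\kappa^*$ then behaves as follows.

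- If the $\kappa_j$ form two clusters, $\kappa^*$ is the larger of $\kappa_p^{1/2}$ and a weighted geometric mean. The weight of the slow cluster is its share $m/p$ of the columns, rounded up to the next number of the form $q/(2q+2)$, $\frac12$, or $1$.
- For every spectrum, $\kappa^*$ is at least $\kappa_1^{3/4}\kappa_p^{1/4}$. A single slow column can use three equally fast columns, but a fourth does not improve the exponent.
- If three quarters of the columns satisfy $\kappa_j\le\kappa_p^{1/3}$, the conjugate-gradient order $\kappa_p^{1/2}$ is attained, although no column need be well conditioned.

Several ideas have precedents in other settings. Golub and Varga [5] related second-order iteration to a one-step method on a doubled system. Peng and Yin [8] obtained acceleration without momentum from cyclic block updates in least squares. Lelièvre, Nier, and Pavliotis [9] averaged the decay rates of a diffusion by means of a skew drift. The square-root lower bound is of the kind proved for stationary methods in [10]. Our use of piecewise linear functions whose slopes are restricted by the location of zeros resembles Speyer's treatment of Horn's problem [11].

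The method is defined in Sec. II and reduced to a piecewise linear problem in Sec. III. The rates are derived in Sec. IV, and Sec. V contains examples.

## II. CONSTANT STEP MATRICES

We use the following notation:

$\lambda_1,\dots,\lambda_n$: the eigenvalues of $A$, assumed to satisfy $\lambda_1<\dots<\lambda_p<\lambda_{p+1}\le\dots\le\lambda_n$ and $\lambda_{p+1}<\lambda_n$;

$\Lambda_1,\Lambda_2$: the diagonal matrices of the first $p$ and the last $n-p$ eigenvalues;

$U_1,U_2$: the corresponding matrices of orthonormal eigenvectors;

$[a,b]$: the interval $[\lambda_{p+1},\lambda_n]$.

Thus $1<\kappa_1<\dots<\kappa_p$. Given a real $p\times p$ matrix $S$, one step of the method is as follows.

(i) Let $Y$ be an orthonormal Ritz basis, so that $D=Y^TAY$ is diagonal with increasing entries.

(ii) Set $G(Y)=AY-YD$ and $Z=Y-G(Y)S$.

(iii) Replace $Y$ by the ordered Ritz basis of $\operatorname{span}(Z)$. Choose signs so that each new column has a positive inner product with the old one.

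The sign convention is needed because $S$ mixes the columns. Define

$$M(\lambda)=I-(\lambda I-\Lambda_1)S.$$

**LEMMA 1.** *If the largest spectral radius among $M(\lambda_{p+1}),\dots,M(\lambda_n)$ is less than one, then the iteration converges locally to $U_1$, and this number is its root-convergence factor.*

*Proof.* Write a subspace near $\operatorname{span}(U_1)$ as $\operatorname{span}(U_1+U_2F)$. The projection of $A$ onto it is $\Lambda_1+O(\|F\|^2)$, whose eigenvalues are simple. Its Ritz basis near $U_1$ is therefore analytic in $F$, and

$$Y=U_1+U_2F+O(\|F\|^2),\qquad G(Y)=U_2(\Lambda_2F-F\Lambda_1)+O(\|F\|^2).$$

Hence one step maps $F$ to $F-(\Lambda_2F-F\Lambda_1)S+O(\|F\|^2)$. The linear part multiplies the row of $F$ belonging to $\lambda_i$ on the right by $M(\lambda_i)$. The lemma follows from Ostrowski's theorem and the linear convergence theorem [12, 10.1.3–10.1.4]. ■

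The proof also shows that the errors in the Ritz values are $O(\|F\|^2)$.

We allow $S$ to depend on $\Lambda_1$, $a$, and $b$, and we take the worst case over the remaining eigenvalues. Let $\rho(S)$ be the maximum of the spectral radius of $M(\lambda)$ for $a\le\lambda\le b$, and set

$$\kappa(S)=\frac{1+\rho(S)}{1-\rho(S)},\qquad \kappa^*=\inf\{\kappa(S):\rho(S)<1\}.$$

We call $\kappa(S)$ the *effective condition number*. If $\rho(S)=1-\alpha$, then $1/\alpha\le\kappa(S)\le2/\alpha$.

**REMARK 1.** For triangular $S$, the eigenvalues of $M(\lambda)$ are $1-(\lambda-\lambda_j)s_{jj}$. The least value of $\kappa(S)$ over triangular matrices is therefore exactly $\kappa_p$, and a diagonal matrix attains it.

**REMARK 2.** The results carry over to $Ax=\lambda Bx$, with $B$ positive definite, if gradients are taken in the metric $B$. We make no claim for the Euclidean gradient when $B\ne I$.

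## III. A PIECEWISE LINEAR PROBLEM

In this section we replace the search for $S$ by a problem about piecewise linear functions. Lemma 2 shows that the characteristic polynomial of the iteration can be prescribed almost freely. Lemma 3 expresses fast convergence through its coefficients. Theorem 1 then passes to logarithms.

Write

$$\det\bigl(sI+(\lambda I-\Lambda_1)S\bigr)=\sum_{k=0}^p c_k s^{p-k}. \tag{3}$$

If the zeros of (3) are $-\nu_1,\dots,-\nu_p$, the eigenvalues of $M(\lambda)$ are $1-\nu_i$. The coefficient $c_k$ is a polynomial in $\lambda$ of degree at most $k$. Moreover, $c_0=1$ and $c_p=\det S\prod_j(\lambda-\lambda_j)$.

The converse is a determinantal representation of a classical type (cf. [13]). We include a proof because we need a real one.

**LEMMA 2.** *Let $c_0=1,c_1,\dots,c_p$ be real polynomials in $\lambda$ with $\deg c_k\le k$ and $c_p=\gamma\prod_j(\lambda-\lambda_j)$, $\gamma\ne0$. Then (3) holds for some real $S$.*

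*Proof.* We seek a real matrix $K$ with

$$\det(\lambda I-\Lambda_1+sK)=\gamma^{-1}\sum_k c_ks^{p-k}. \tag{4}$$

Take $K$ to have $-1$ on the first superdiagonal and zeros above it. The coefficients of $s^0$ in (4) agree.

In the expansion of the determinant, the entry $K_{i+r-1,i}$ occurs only through the cycle $(i,i+1,\dots,i+r-1)$. It therefore does not affect the powers of $s$ below $s^r$. Its contribution to the coefficient of $s^r$ is $K_{i+r-1,i}\,\pi_i$, where

$$\pi_i=\prod_{j<i}(\lambda-\lambda_j)\prod_{j\ge i+r}(\lambda-\lambda_j),\qquad 1\le i\le p-r+1.$$

Since $\pi_i(\lambda_j)=0$ for $j<i$ and $\pi_i(\lambda_i)\ne0$, the $\pi_i$ form a basis of the polynomials of degree at most $p-r$. Both coefficients of $s^r$ in (4) lie in this space. We can thus match them for $r=1,\dots,p$ in turn, choosing one diagonal of $K$ at each stage. The case $r=p$ gives $\det K=\gamma^{-1}$, and $S=K^{-1}$ satisfies (3). ■

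We need two known facts about a real polynomial $\sum c_ks^{p-k}$ with positive coefficients. Call it *stable* if its zeros lie in the open left half-plane.

- If it is stable, its Hurwitz matrix is totally nonnegative [14]. In particular, $c_kc_{k+1}\ge c_{k-1}c_{k+2}$ for $1\le k\le p-2$.
- If $c_kc_{k+1}\ge5c_{k-1}c_{k+2}$ for $1\le k\le p-2$, it is stable [15]. (Smaller constants suffice.)

**LEMMA 3.** *Let $P(s)=\prod_i(s+\nu_i)=\sum c_ks^{p-k}$ be real, and let $0<\alpha\le1$. Write $d_k=c_k/c_{k-1}$ and $L=10(p+1)2^p$.*

(a) *If $|1-\nu_i|\le1-\alpha$ for all $i$, then the $c_k$ are positive and*

$$\frac{\alpha}{2p}\le d_k\le4p,\qquad d_{k+2}\le d_k.$$

(b) *If the $c_k$ are positive, $L\alpha\le d_k\le1/L$, and $d_{k+2}\le d_k/L$, then $|1-\nu_i|\le1-\alpha$ for all $i$.*

*Proof.* (a) The polynomial is stable, which gives positivity and the last inequality. It is a product of at most $p$ real factors of the form $s+\nu$ or $s^2+2(\operatorname{Re}\nu)s+|\nu|^2$. We have $\alpha\le\operatorname{Re}\nu\le2$ and $|\nu|^2\le2\operatorname{Re}\nu$. Hence the ratios of consecutive coefficients of each factor lie in $[\alpha/2,4]$.

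Expand the product. Each term of $c_k$ is at most $4$ times a term of $c_{k-1}$, obtained by lowering the index in one factor, and each term of $c_{k-1}$ is used at most $p$ times. Thus $c_k\le4pc_{k-1}$. Raising an index instead gives $c_{k-1}\le(2p/\alpha)c_k$.

(b) Consider

$$Q(z)=(1-z)^pP\Bigl(\frac{z-\alpha}{1-z}\Bigr)=\sum_kc_k(z-\alpha)^{p-k}(1-z)^k.$$

The coefficient of $z^{p-j}$ is $c_j$ plus terms

$$\pm\binom{p-k}{\mu}\binom k\beta c_k\alpha^\mu,\qquad k=j-\mu+\beta,\quad(\mu,\beta)\ne(0,0).$$

Each of these terms has $c_k\alpha^\mu\le c_j/L$. For $k>j$ this follows from $d_k\le1/L$. For $k=j$ it follows from $\mu\ge1$ and $\alpha\le1/L$. For $k<j$ it follows from $\mu\ge j-k$ and $c_k\le c_j(L\alpha)^{k-j}$.

The binomial weights sum to at most $(p+1)2^p$, so the coefficient lies between $0.9c_j$ and $1.1c_j$. Since $L(0.9/1.1)^2>5$, the polynomial $Q$ is stable of degree $p$. The map $z\mapsto(\alpha-z)/(1-z)$ takes the left half-plane onto the disk with diameter $[\alpha,1]$. All the $\nu_i$ lie in this disk, which is contained in $|1-\nu|\le1-\alpha$. ■

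Now put $\xi_j=\log\kappa_j$. A *profile of depth $E$* is a sequence $f_0=0,f_1,\dots,f_p$ of functions on $[0,\infty)$ with the following properties, where $\delta_k=f_k-f_{k-1}$:

(P1) $f_k$ is concave and piecewise linear, with slopes in $\{0,1,\dots,k\}$;

(P2) $f_p(v)=\text{constant}+\sum_j\min(v,\xi_j)$;

(P3) $0\le\delta_k\le E$ for $1\le k\le p$, and $\delta_k\le\delta_{k+2}$ for $1\le k\le p-2$.

Each $f_k$ is determined by at most $k+1$ intercepts, so this is a finite problem. Let $E^*$ be the infimum of the depths of all profiles.

**THEOREM 1.** *There is a constant $C_p$, depending only on $p$, such that*

$$|\log\kappa^*-E^*|\le C_p.$$

*Proof.* Let $t=(\lambda-a)/(b-a)\in[0,1]$ and $v=-\log t$. Then $\lambda-\lambda_j=(b-\lambda_j)\chi_j(t)$, where $\chi_j(t)=\kappa_j^{-1}+(1-\kappa_j^{-1})t$. Note that

$$e^{-\min(v,\xi_j)}\le\chi_j(t)\le2e^{-\min(v,\xi_j)}. \tag{5}$$

Throughout the proof, $O(1)$ denotes a quantity bounded in terms of $p$ alone.

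*From a step matrix to a profile.* For a nonzero polynomial $c(t)=\sum\gamma_\ell t^\ell$ of degree at most $2p$, define

$$T[c](v)=\min_{\gamma_\ell\ne0}\bigl(-\log|\gamma_\ell|+\ell v\bigr).$$

Rescaling $t$ and using the equivalence of norms gives

$$T[c](v)=-\log\max_{0\le t\le e^{-v}}|c(t)|+O(1).$$

This has two consequences for $v\ge0$. First, $|c|\le|c'|$ on $[0,1]$ implies $T[c]\ge T[c']-O(1)$. Second, $T[cc']=T[c]+T[c']+O(1)$ when both factors have degree at most $p$. Indeed, by compactness, the product of two such polynomials of unit norm has norm bounded above and away from zero.

Suppose $\rho(S)=1-\alpha<1$, and take the $c_k$ from (3). Let $f_k=T[c_k]$ for $k<p$. By (5), we may choose $f_p$ of the form (P2) with $f_p=T[c_p]+O(1)$. Then (P1) holds.

Apply the two properties of $T$ to the inequalities of Lemma 3(a), with denominators cleared. For some $C=C(p)$ we obtain

$$-C\le\delta_k\le\log(1/\alpha)+C,\qquad \delta_k\le\delta_{k+2}+C.$$

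Adding $kC$ to each $\delta_k$ changes the $f_k$ by constants and gives a profile of depth $\log(1/\alpha)+(p+1)C$. Hence $E^*\le\log\kappa^*+O(1)$.

*From a profile to a step matrix.* Take a profile of depth $E$. For $k<p$, write $f_k(v)=\min_\ell(\phi_{k\ell}+\ell v)$, using one term for each linear piece. With $R=2^pL$, define

$$c_k=R^{-k(k+1)/2}\sum_\ell e^{-\phi_{k\ell}}t^\ell\quad(k<p),\qquad c_p=R^{-p(p+1)/2}e^{-f_p(0)}\prod_j\chi_j(t).$$

Lemma 2 provides a real $S$ with these coefficients. For $0<t\le1$ and every $k$,

$$c_k=R^{-k(k+1)/2}\,\omega_k\,e^{-f_k(v)},\qquad 1\le\omega_k\le2^p,$$

so that $d_k=R^{-k}(\omega_k/\omega_{k-1})e^{-\delta_k(v)}$. By (P3), Lemma 3(b) applies with $\alpha=R^{-p-1}e^{-E}$. Its conclusion extends to $t=0$ by continuity. Thus $\kappa(S)\le2R^{p+1}e^E$, and the theorem is proved. ■

**REMARK 3.** Theorem 1 concerns only the numbers $\lambda_1<\dots<\lambda_p<a<b$, so it applies to any subset of the columns. If the columns are divided into groups, a block diagonal $S$ shows that $\kappa^*$ is at most the largest of the values for the groups.

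## IV. RATES OF CONVERGENCE

Let

$$\theta_q=\frac{q}{2q+2},\qquad q=1,2,\dots.$$

For $0<\tau<1$, let $\theta(\tau)$ be the least member of $\{\theta_1,\theta_2,\dots\}\cup\{\frac12,1\}$ that is not smaller than $\tau$.

**THEOREM 2.** *Let $1\le m<p$ and $\theta=\theta(m/p)$. Then*

$$c\,\max\bigl\{\kappa_p^{1/2},\ \kappa_1^{1-\theta}\kappa_{p-m+1}^{\theta}\bigr\}\ \le\ \kappa^*\ \le\ C\,\max\bigl\{\kappa_p^{1/2},\ \kappa_{p-m}^{1-\theta}\kappa_p^{\theta}\bigr\}, \tag{6}$$

*where $c>0$ depends only on $p$, and $C$ depends only on $\theta$.*

The proof uses three lemmas. Lemma 4 is the source of the discrete set of exponents, Lemma 5 gives the lower bounds, and Lemma 6 constructs profiles.

For the first two lemmas we may assume that $\delta_k<\delta_{k+2}$. This is achieved by adding $k\eta$ to $\delta_k$, which increases the depth by an arbitrarily small amount $p\eta$. For $v>0$ and real $y$, consider

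$$\Phi(v,y)=\min_{0\le k\le p}\bigl[f_k(v)+(p-k)y\bigr].$$

This is the minimum of finitely many affine *terms* $\phi+\ell v+iy$, one for each linear piece of each $f_k$, with $i=p-k$. Where the minimizing term is unique, we call $(i,\ell)$ the *type* of the point. By (P2) and (P3), the type is

$$(p,0)\quad\text{for }y<0,\qquad (0,N(v))\quad\text{for }y>E, \tag{7}$$

where $N(v)$ is the number of $\xi_j$ greater than $v$.

Call a line *regular* if no two distinct terms agree identically on it. All but finitely many lines of a given slope are regular.

**LEMMA 4.** *Let $h$ be a positive integer. Along a regular line of slope $dy/dv=h/2$, the quantity $2\ell+(h-1)i$ is a nonincreasing function of $v>0$.*

*Proof.* We first show that two indices $k<k'$ attaining the minimum at the same point differ by at most $2$. Suppose $k'\ge k+3$. Comparing $k$ with $k+2$, and $k'$ with $k'-2$, gives

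$$\delta_{k+1}+\delta_{k+2}\ \ge\ 2y\ \ge\ \delta_{k'-1}+\delta_{k'}.$$

This is impossible, because $\delta_j+\delta_{j+1}$ increases strictly with $j$.

Now let the type change from $(i,\ell)$ to $(i',\ell')$ as $v$ increases along the line. The slope of the minimum strictly decreases there, so

$$J=2(\ell-\ell')+h(i-i')$$

is a positive integer. We know that $|i-i'|\le2$, and $J$ is even if $|i-i'|=2$. Hence $J\ge|i-i'|$. The quantity in the lemma decreases by $J-(i-i')\ge0$. ■

**LEMMA 5.** *The depth $E$ of any profile satisfies:*

(a) $E\ge(\xi_1+\dots+\xi_p)/p$;

(b) $E\ge\xi_p/2$;

(c) $E\ge\xi_{p+1-m}$ *if* $p/2<m\le p$;

(d) $E\ge(1-\theta_q)\xi_j+\theta_q\xi_{p+1-m}$ *if $1\le j\le m\le p/2$, $q\ge1$, and*

$$(q-1)(p-2m)<2(m+1-j). \tag{8}$$

*Proof.* Part (a) follows from (P2) and $0\le f_p\le pE$.

In each remaining part we assume the contrary and choose a point from a nonempty open set. We choose it so that its type is defined and the lines used through it are regular.

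(b) Take $(v,y)$ with $y>E$ and $2y<v<\xi_p$. There $\ell\ge1$ by (7). Followed backward, the line of slope $\frac12$ enters $y<0$ while $v>0$, and there $\ell=0$. This contradicts Lemma 4 with $h=1$.

(c) Take $E<y<v<\xi_{p+1-m}$. There $2\ell+i\ge2m>p$. Followed backward, the line of slope $1$ enters $y<0$ while $v>0$, and there $2\ell+i=p$. This contradicts Lemma 4 with $h=2$.

(d) Write $\xi'=\xi_{p+1-m}\ge\xi_j$. If the assertion fails, then $\xi'>E$ and

$$(q+2)(E-\xi_j)<q(\xi'-E).$$

Choose $\tau>0$ slightly smaller than $\xi'-E$. Then $\tau<E$ by (b), and

$$E-\tau+\frac{2\tau}{q+2}<\xi_j,\qquad E-\tau+2\tau<\xi'.$$

Hence there is an open set of points $(v,y)$, near $(E-\tau,E-\tau)$, at which

$$0<y<\min(v,E),\qquad v+\frac{2(E-y)}{q+2}<\xi_j,\qquad v+2(E-y)<\xi'.$$

Let $(i,\ell)$ be the type of such a point. We apply Lemma 4 and (7) to three lines through it.

- Followed forward, the line of slope $(q+2)/2$ enters $y>E$ while $v<\xi_j$. Thus $2\ell+(q+1)i\ge2(p+1-j)$.
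- Followed forward, the line of slope $\frac12$ enters $y>E$ while $v<\xi'$. Thus $\ell\ge m$.
- Followed backward, the line of slope $1$ enters $y<0$ while $v>0$. Thus $2\ell+i\le p$.

Combining these inequalities gives

$$2(p+1-j)\le2\ell+(q+1)(p-2\ell)\le(q+1)p-2qm,$$

which is the negation of (8). ■

The next lemma shows that the bounds (a) and (b) can be attained when the fast columns outnumber the slow ones by one or two.

**LEMMA 6.** *Let $p=2r+1$ or $p=2r+2$, with $r\ge0$. Suppose that*

$$\xi_p\le2E,\qquad \xi_1+\dots+\xi_p\le pE,$$

*and, if $r\ge1$, that*

$$\xi_1+\xi_{p+1-r}\ge2E. \tag{9}$$

*Then there is a profile of depth $E$.*

*Proof.* Write $\langle x\rangle$ for the function $\min(v,x)$. Put $w_i=2E-\xi_{p+1-i}$ for $1\le i\le r$, so that

$$0\le w_1\le\dots\le w_r\le\xi_1\le E.$$

For $0\le w\le E$, define

$$\Delta_w=\langle w\rangle+\langle2E-w\rangle-\langle E\rangle=\min(2v,\,v+w,\,2E)-\langle E\rangle.$$

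This function is nondecreasing in $w$, and $0\le\Delta_w\le\langle E\rangle$. Set

$$\delta_{2i-1}=\langle E\rangle,\qquad\delta_{2i}=\Delta_{w_i},\qquad1\le i\le r.$$

For $k\le2r$, the function $f_k$ is a sum of $k$ functions $\langle x\rangle$. Thus (P1) and (P3) hold for these indices.

Let $\sigma=pE-\sum\xi_j\ge0$ and $f_p=\sigma+\sum\langle\xi_j\rangle$, and define

$$H=\sigma+\sum_{j\le r+1}\langle\xi_j\rangle-\sum_{i\le r}\langle w_i\rangle.$$

Since every $w_i\le\xi_1$, the slope of $H$ is at least one for $v<\xi_{r+1}$. Beyond that point $H$ is a constant $H_\infty$. As $H(0)\ge0$, it follows that

$$\langle H_\infty\rangle\le H\le H_\infty. \tag{10}$$

If $p=2r+1$, then $\delta_p=f_p-f_{2r}=H$ and $H_\infty=E$. By (10), the profile is complete.

If $p=2r+2$, put $z=\xi_{r+2}$. Then $f_p-f_{2r}=H+\langle z\rangle$ and $H_\infty=2E-z$. It remains to choose $f_{p-1}$, and there are two cases.

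*Case $z\le E$.* Take

$$f_{p-1}=\min\bigl(f_{2r}+E,\ f_p-\langle z\rangle\bigr),$$

which satisfies (P1). Then $\delta_{p-1}=\min(E,H)$ lies between $\langle E\rangle$ and $E$, by (10). Also,

$$\delta_p=\max\bigl(H+\langle z\rangle-E,\ \langle z\rangle\bigr)\le E.$$

This function is at least $v$ for $v\le z$ and equals $E$ for $v\ge z$. Hence $\delta_p\ge\langle E\rangle$, and (P3) holds.

*Case $z>E$.* Take $\delta_{p-1}=\langle E\rangle$, so that (P1) holds and $\delta_p=H+\langle z\rangle-\langle E\rangle$. By (10),

$$\Delta_{2E-z}\le\delta_p\le(2E-z)+(z-E)=E.$$

If $r\ge1$, then $z\le\xi_{p+1-r}$, so $2E-z\ge w_r$ and $\delta_p\ge\delta_{2r}$. Again (P3) holds. ■

*Proof of Theorem 2.* For the lower bound, we apply Theorem 1 and Lemma 5. Part (b) of that lemma gives the term $\kappa_p^{1/2}$. The other term is obtained as follows.

- If $m>p/2$, then $\theta=1$, and we use (c).
- If $m=p/2$, then (8) holds for every $q$. We use (d) with $j=1$ and let $q\to\infty$.
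- If $m<p/2$, then $\theta=\theta_q$ for some $q$, and $(q-1)/(2q)<m/p$. This is (8) with $j=1$.

For the upper bound, let

$$E=\max\bigl\{\xi_p/2,\ (1-\theta)\xi_{p-m}+\theta\xi_p\bigr\}.$$

Call the last $m$ columns *slow* and the others *fast*. In any group of columns whose slow fraction is at most $\theta$, the mean of the $\xi_j$ is at most $E$.

If $\theta=1$, a diagonal $S$ suffices. If $\theta=\frac12$, we pair each slow column with a fast one and apply Lemma 6 with $r=0$.

Now suppose $\theta=\theta_q$. Put $e=p-2m\ge1$, so that $m/p\le\theta_q$ reads $m\le qe/2$. Form $\lfloor e/2\rfloor$ groups, each with some number $r\le q$ of slow columns and $r+2$ fast ones. If $e$ is odd, form one more group with $r\le\lfloor q/2\rfloor$ slow columns and $r+1$ fast ones. These groups have room for $\lfloor qe/2\rfloor\ge m$ slow columns. When all the slow columns have been placed, the groups use exactly $m+e=p-m$ fast ones. Each group has slow fraction at most $\theta_q$.

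If (9) fails in a group, its smallest fast value and its smallest slow value of $\xi_j$ sum to less than $2E$. Split these two columns off as a pair, to which Lemma 6 applies with $r=0$. The remainder is a group of the same kind with a smaller $r$, and so with a smaller slow fraction. After finitely many such steps, every group satisfies the hypotheses of Lemma 6.

No group has more than $2q+2$ columns. Theorem 1 and Remark 3 therefore give $\kappa^*\le Ce^E$, with $C$ depending only on $\theta$. ■

We write $\asymp$ for equality up to positive factors depending only on $p$. The two sides of (6) agree when the condition numbers form two clusters.

**COROLLARY 1.** *Let $1\le m<p$, and suppose that $\kappa_{p-m}\le2\kappa_1$ and $\kappa_p\le2\kappa_{p-m+1}$. Then*

$$\kappa^*\asymp\max\bigl\{\kappa_p^{1/2},\ \kappa_1^{1-\theta}\kappa_p^{\theta}\bigr\},\qquad\theta=\theta(m/p).$$

*In particular, if $\theta=\theta_q$, then $\kappa^*=O(\kappa_p^{1/2})$ if and only if $\kappa_1=O(\kappa_p^{1/(q+2)})$.*

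The last statement follows from the identity $(\frac12-\theta_q)/(1-\theta_q)=1/(q+2)$. The next corollary requires no clustering.

**COROLLARY 2.** *Let*

$$\tilde\kappa=\max\Bigl\{\kappa_p^{1/2},\ (\kappa_1\cdots\kappa_p)^{1/p},\ \bigl(\kappa_{\lceil p/2\rceil}\kappa_{\lfloor p/2\rfloor+1}\bigr)^{1/2}\Bigr\}.$$

*For every $p$, there is a constant $c>0$ depending only on $p$ such that*

$$\kappa^*\ge c\,\tilde\kappa\qquad\text{and}\qquad\kappa^*\ge c\,\kappa_j^{3/4}\kappa_{p+1-j}^{1/4}\quad(1\le j\le p/2).$$

*The relation $\kappa^*\asymp\tilde\kappa$ holds for all admissible spectra if and only if $p\le4$.*

*Proof.* The first two entries of $\tilde\kappa$ come from Lemma 5(b) and (a). The third comes from (c) when $p$ is odd, and from (d) with $j=m=p/2$ and $q\to\infty$ when $p$ is even. The second inequality is (d) with $q=1$ and $m=j$.

Let $p\le4$ and $E=\log\tilde\kappa$. If $p\le2$ or $\xi_1+\xi_p\ge2E$, Lemma 6 applies directly. Otherwise it applies separately to the pair $\{1,p\}$ and to the one or two middle columns.

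For $p\ge5$, take $\kappa_1,\dots,\kappa_{p-1}\in[K,2K]$ and $\kappa_p=K^2$, with $K$ large. Then $\tilde\kappa\asymp K^{1+1/p}$, whereas $\kappa^*\asymp K^{5/4}$ by Corollary 1. ■

## V. EXAMPLES

Table 1 lists some values of the exponent in Corollary 1. An asterisk marks the cases in which it is larger than $m/p$, the exponent of the geometric mean.

**TABLE 1.** The exponent $\theta(m/p)$

| $p$ | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|---|---|
| 3 | 1/3 | 1* | | | |
| 4 | 1/4 | 1/2 | 1* | | |
| 5 | 1/4* | 2/5 | 1* | 1* | |
| 7 | 1/4* | 1/3* | 3/7 | 1* | 1* |
| 11 | 1/4* | 1/4* | 1/3* | 3/8* | 5/11 |

**EXAMPLE 1.** Let $p\ge4$, and let $\lambda_1,\dots,\lambda_{p+1}$ be equally spaced. With $m=\lfloor p/4\rfloor$, we have $\theta=\frac14$ and

$$\kappa_{p-m}=1+\frac{\kappa_p-1}{m+1}\le1+\frac{4\kappa_p}{p}.$$

Theorem 2 gives

$$\kappa^*\le C\max\bigl\{\kappa_p^{1/2},\ p^{-3/4}\kappa_p\bigr\},$$

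with an absolute constant $C$. Thus a gain that grows with the block size is available even when no wanted eigenvalue stands apart from the rest. The matrix $S$ consists of diagonal blocks of order at most four, after a permutation.

**EXAMPLE 2.** The constants in Theorem 1 are large, but direct constructions can have moderate ones. Let $p=3$, $\kappa_3=\varepsilon^{-2}$, and $\kappa_1\kappa_2=\varepsilon^{-1}$. In the notation of Sec. III, put

$$u=\varepsilon+(1-\varepsilon)t,\qquad w=\chi_3(t),\qquad\varphi=\chi_1(t)\chi_2(t).$$

Convexity in $t$ gives $\varepsilon\le\varphi\le u$ and $u^2\le w\le u$ on $[0,1]$. Use Lemma 2 to choose $S$ with

$$c_1=u,\qquad c_2=\frac w2,\qquad c_3=\frac{w\varphi}{16}.$$

The $\nu_i$ are then the zeros of $\nu^2(\nu-u)+w(\nu/2-\varphi/16)$. This cubic is negative at $\varphi/8$ and nonnegative at $\varphi/4$, so one zero lies between these points.

The other two zeros have their sum in $[3u/4,u]$ and their product in $[w/4,w/2]$. Since $u^2\le w$, they are conjugate or equal, and

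$$|1-\nu|^2\le1-\frac{3u}4+\frac w2\le1-\frac\varepsilon4.$$

Hence $\rho(S)\le1-\varepsilon/8$ and $\kappa(S)\le16\,\kappa_3^{1/2}$. This is the conjugate-gradient order, although $\kappa_1$ and $\kappa_2$ may both be of order $\kappa_3^{1/4}$.

Finally, we note the limits of these results. They concern asymptotic rates near the solution. The matrices $M(\lambda)$ may be far from normal, and we have bounded neither their transient growth nor the size of the region of convergence. The constants in the lower bounds depend on $p$, so we do not claim that the power $p^{-3/4}$ in Example 1 is best possible. For arbitrary spectra with $p\ge5$, Theorem 1 determines the order of $\kappa^*$, but we have no closed formula for $E^*$.

## REFERENCES

1. D. E. Longsine and S. F. McCormick, Simultaneous Rayleigh-quotient minimization methods for $Ax=\lambda Bx$, *Linear Algebra Appl.* 34:195–234 (1980).
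2. A. V. Knyazev, *Computation of Eigenvalues and Eigenvectors in Mesh Problems: Algorithms and Error Estimates*, Moscow, 1986; English translation, arXiv:2612.00465.
3. K. Neymeyr and M. Zhou, The block preconditioned steepest descent iteration for elliptic operator eigenvalue problems, *Electron. Trans. Numer. Anal.* 41:93–108 (2014).
4. M. Zhou and K. Neymeyr, Convergence rates of individual Ritz values in block preconditioned gradient-type eigensolvers, *Electron. Trans. Numer. Anal.* 58:597–620 (2023).
5. G. H. Golub and R. S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, *Numer. Math.* 3:147–168 (1961).
6. A. V. Knyazev, Toward the optimal preconditioned eigensolver: Locally optimal block preconditioned conjugate gradient method, *SIAM J. Sci. Comput.* 23:517–541 (2001).
7. F. Alimisis, S. Vary, and B. Vandereycken, A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem, arXiv:2406.18433 (2024).
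8. L. Peng and W. Yin, Block acceleration without momentum: On optimal stepsizes of block gradient descent for least-squares, *Proc. 41st Internat. Conf. on Machine Learning*, PMLR 235, 2024.
9. T. Lelièvre, F. Nier, and G. A. Pavliotis, Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion, *J. Stat. Phys.* 152:237–274 (2013).
10. Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, On lower and upper bounds in smooth and strongly convex optimization, *J. Mach. Learn. Res.* 17(126):1–51 (2016).
11. D. E. Speyer, Horn's problem, Vinnikov curves, and the hive cone, *Duke Math. J.* 127:395–427 (2005).
12. J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic, New York, 1970.
13. B. Plestenjak, Minimal determinantal representations of bivariate polynomials, *Linear Algebra Appl.* 532:550–569 (2017).
14. J. H. B. Kemperman, A Hurwitz matrix is totally positive, *SIAM J. Math. Anal.* 13:331–341 (1982).
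15. D. K. Dimitrov and J. M. Peña, Almost strict total positivity and a class of Hurwitz polynomials, *J. Approx. Theory* 132:212–223 (2005).
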